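# Between direct and indirect algorithms for on-line learning of disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A well-tuned Winnow algorithm learns a monotone disjunction of $k$ out of $n$ attributes with at most $ek\ln(n/k)$ mistakes. The margin argument behind this bound cannot bring the coefficient of $\ln n$ below $ek-8$. We lower that coefficient to $ek-\Omega(\sqrt{\varepsilon k})$, using time $n^{1+\varepsilon}\,\mathrm{poly}(k,\ln n)$ per trial and no knowledge of $k$. The algorithm is deterministic once a random table has been drawn, and with probability $1-2^{-n}$ the table is good for all sequences at once. A version using no randomness saves $\tilde\Omega(k^{1/3})$ in place of $\Omega(\sqrt k)$. Both run a Bayes algorithm over disjunctions of $r<k$ attributes. We show that if suitable examples are forgotten, then its $n^r$ weights can be simulated from the $n$ weights of Winnow at an overhead of only $n^{O(r^2/k)}$. We also show that the Halving bound $\log_2\binom nk$ can be attained with about $\binom nk^{1/2}$ weights.

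*Keywords:* On-line learning; Mistake bounds; Winnow; Bayes algorithm; Importance sampling

## 1. Introduction

We study the on-line learning of a monotone disjunction of $k$ out of $n$ Boolean attributes. In every trial the learner receives an instance, guesses its label and is then shown the true label. The instances are chosen by an adversary, and we want to bound the number of wrong guesses.

Helmbold, Panizza and Warmuth [9] divide the algorithms for this problem into two kinds. *Direct* algorithms give each disjunction its own weight. The Halving algorithm is of this kind and makes at most $\log_2\binom nk$ mistakes. *Indirect* algorithms, such as Littlestone's Winnow [11], give each attribute a weight. The mistake-driven Bayes-BEG algorithm of [9] is indirect, and its bound is about $3.58\,k\ln n$ [9, Theorem 3]. A thresholded variant has the bound $e+ek\ln n$ [9, Theorem 6]. When $k$ is known, Normalized Winnow makes at most

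$$ek\ln(n/k) \tag{1.1}$$

mistakes [9, Theorem 10], and a similar bound is credited there to Littlestone. Winnow has also been analyzed with noise and shifting targets [2], in the statistical setting [13] and under privacy constraints [5]. To our knowledge, (1.1) is still the best worst-case bound for a polynomial-time algorithm, apart from retuning, which changes $ek$ by an additive constant.

The main result of this paper (Theorem 2) is an algorithm that is not told $k$, runs in time $n^{1+\varepsilon}\,\mathrm{poly}(k,\ln n)$ per trial, and makes at most

$$\Bigl(ek-\tfrac1{17}\sqrt{\varepsilon k}\Bigr)\ln\frac nk+O\Bigl(\sqrt{k\ln(en/k)\ln 2k}\Bigr)$$

mistakes. It is built on a trade-off for known $k$ (Theorem 1). For every $r\le k/2$, the coefficient $ek$ can be lowered to $ek-0.7r$ in time about $n^{1+32r^2/k}$. In polynomial time we therefore improve the second-order term in $k$, and not the leading constant $e$. The leading constant drops to $e-0.7\gamma$ in time about $n^{1+32\gamma^2k}$. It drops to the optimal value $1/\ln2$ in time about $n^{k/2+1}$ (Theorem 3).

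The starting point is a direct Bayes algorithm whose hypotheses are disjunctions of only $r$ attributes. Its posterior is not a product distribution, and this is the source of its advantage. We let the algorithm forget a positive example whenever doing so lowers its potential. An entropy inequality then shows that the posterior exceeds a product distribution by a factor of at most $n^{O(r^2/k)}$, so it can be sampled.

Several of the tools are borrowed. Running Winnow over an expanded set of attributes goes back to [11]. Exponentially many weights were maintained implicitly by Maass and Warmuth [12], and estimated by sampling by Chawla, Li and Scott [6]. The view of Normalized Winnow as a product posterior over tuples of attributes is from [9, Section 5]. Stored examples are discarded by the budget Perceptron [7], and our deletions are dual coordinate steps in the sense of [15]. Trade-offs between time and mistakes are known for sparse parities [3, 4]. The new ingredient is the use of deletions to keep a non-product posterior close to a product one.

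Section 2 fixes the model and shows the limit of margin arguments. Section 3 describes the direct algorithm, and Section 4 collapses its weights. Section 5 removes the need to know $k$, and Section 6 treats the Halving algorithm.

## 2. An overview of the model and of margin bounds

Instances are vectors $x\in\{0,1\}^n$ with $n\ge3$. The target is a non-empty set $d\subseteq[n]$ of size $k$. A sequence of examples is *consistent* with $d$ if each instance $x$ has label 1 exactly when $x_i=1$ for some $i\in d$. We write $M$ for the number of mistakes. Time is counted in arithmetic operations on real numbers.

None of our bounds is an expectation over randomized predictions, as some of those in [2] are. The adversary may see each prediction before choosing the label.

The proof of (1.1) uses the labels only through a *margin condition*: there is a probability vector $u$ such that

$$u\cdot x=0\ \text{ on negative examples},\qquad u\cdot x\ge1/k\ \text{ on positive examples}. \tag{2.1}$$

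It gives the bound $ek\ln n$ for every such sequence. No argument of this kind can give much more.

**Proposition 1.** *Fix $k\ge3$ and let $n$ be large. Every deterministic algorithm makes $\lfloor(ek-8)\ln n\rfloor$ mistakes on some sequence satisfying* (2.1).

The proof is in Appendix A. Our algorithms must therefore use the fact that the target is a set of attributes, and not just a weighting of them.

## 3. A direct Bayes algorithm for short disjunctions

Fix integers $1\le r<k\le n$ and put

$$\rho=\frac rk,\qquad \alpha=\frac{e-\rho}{1-\rho}.$$

A tuple $S=(S_1,\dots,S_r)\in[n]^r$ stands for the disjunction $S(x)=x_{S_1}\vee\dots\vee x_{S_r}$. We think of $S$ as a fragment of the target, and of the rest of the target as noise. Thus the label is 1 if $S(x)=1$, and otherwise it is 1 with probability $1/\alpha$. The prior on tuples is uniform.

A *state* $s=(A,P)$ consists of a set $A\subseteq[n]$ of surviving attributes and a list $P$ of positive instances, possibly with repetitions. Initially $A=[n]$ and $P$ is empty. An example $(x,y)$ leads to the state $s^{x,y}$. If $y=0$, all $i$ with $x_i=1$ are removed from $A$. If $y=1$, then $x$ is appended to $P$.

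The posterior $\mu$ on $A^r$ is given by

$$u(S)=\sum_{x\in P}S(x),\qquad Z=\sum_{S\in A^r}\alpha^{u(S)},\qquad \mu(S)=\frac{\alpha^{u(S)}}Z.$$

Let $\theta(x)$ be the $\mu$-probability that $S(x)=1$. We measure progress by the potential

$$\Phi=\ln Z-\rho|P|\ln\alpha .$$

Passing from $s$ to $s^{x,y}$ lowers $\Phi$ by $g_y(\theta(x))$, where

$$g_0(\theta)=-\ln(1-\theta),\qquad g_1(\theta)=\rho\ln\alpha-\ln(1+(\alpha-1)\theta).$$

Let $h$ be the binary entropy in nats, and define

$$I=I(\rho)=h(\rho/e)-\frac{h(\rho)}e,\qquad R=\ln\frac{n^r}{k(k-1)\cdots(k-r+1)},\qquad B=B(n,k,r)=\frac RI .$$

**Lemma 1.**

(a) *Initially $\Phi=r\ln n$. If $d$ has size $k$, is contained in $A$ and labels every instance of $P$ positive, then $\Phi\ge r\ln n-R$.*

(b) *For all $\theta\in[0,1]$ we have $\frac1e g_1(\theta)+(1-\frac1e)g_0(\theta)\ge I$.*

(c) *We have $\rho/e\le I\le\rho$ and $B\le ek\ln n$. If $r\le k/2$, then*

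$$B+1\le(ek-0.7r)\ln(n/k)+er. \tag{3.1}$$

**Proof.** (a) Restrict the sum $Z$ to the $k(k-1)\cdots(k-r+1)$ tuples of distinct elements of $d$. Each $x\in P$ is satisfied by at least a fraction $\rho$ of them. By Jensen's inequality their average weight is at least $\alpha^{\rho|P|}$.

(b) The left side is convex in $\theta$. At $\theta=\rho/e$ we have $1+(\alpha-1)\theta=(1-\theta)/(1-\rho)=\alpha/e$. Substituting this shows that the derivative vanishes there, and that the value is

$$\frac\rho e+\frac{1-\rho}e\ln(1-\rho)-\Bigl(1-\frac\rho e\Bigr)\ln\Bigl(1-\frac\rho e\Bigr)=I .$$

(c) Expanding the logarithms gives

$$I=\frac\rho e+\sum_{j\ge2}\frac{(e^{-1}-e^{-j})\rho^j}{j(j-1)}.$$

Hence $(\rho/e)(1+0.31\rho)\le I\le2\rho/e$. Since $R\le r\ln n$, we get $B\le ek\ln n$. If $\rho\le1/2$, then $\rho/I\le e-0.7\rho$. Also $-\ln(1-i/k)\le2i/k$ for $i<r$, so $R/r\le\ln(n/k)+(r-1)/k$. Multiplying the two bounds gives (3.1). □

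By (b), one of the two labels lowers $\Phi$ by at least $I$. A mistake-driven algorithm that predicts the other label makes at most $B$ mistakes. For $r=1$ this is only a retuned Normalized Winnow. For larger $r$ it keeps $n^r$ weights, so in polynomial time it still saves only a constant in the coefficient of $\ln n$.

## 4. A technique for collapsing the weights

We now compare $\mu$ with a product distribution, arrange for the two to stay close, and use the product distribution to estimate the potential.

### 4.1. The product approximation

For $i\in A$, let $c_i$ be the number of $x\in P$ with $x_i=1$. Put

$$w_i=\alpha^{c_i},\qquad W=\sum_{i\in A}w_i,\qquad q(x)=\frac1W\sum_{i\in A}w_ix_i .$$

The numbers $w_i/W$ are the weights of Normalized Winnow with promotion factor $\alpha$ and demotion factor 0. Let $\nu$ be the law of $r$ independent draws from them. The product weight of a tuple counts an instance once for each coordinate that satisfies it. The excess is

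$$V(S)=\sum_{j=1}^r c_{S_j}-u(S)\ge0 .$$

Consequently

$$F:=\frac Z{W^r}=\mathbb E_\nu\,\alpha^{-V(S)}\le1,\qquad \mu(S)\le\frac{\nu(S)}F. \tag{4.1}$$

So the cost of sampling is governed by $1/F$. The next lemma bounds it when no stored instance is too likely, under either distribution.

**Lemma 2.** *Let $A\neq\emptyset$. Suppose that $\theta(x)\le\gamma$ for all $x\in P$, or that $rq(x)\le2\gamma$ for all $x\in P$. Then $F\ge W^{-\gamma r}$.*

**Proof.** Both cases use

$$\ln\alpha\sum_{x\in P}q(x)=\sum_{i\in A}\frac{w_i}W\ln w_i\le\ln W. \tag{4.2}$$

Consider the second hypothesis. An instance satisfied by $z$ coordinates contributes $\max\{z-1,0\}\le\binom z2$ to $V$. By Jensen's inequality and (4.2),

$$-\ln F\le\ln\alpha\;\mathbb E_\nu V\le\binom r2\ln\alpha\sum_{x\in P}q(x)^2\le\gamma r\ln W.$$

Now consider the first hypothesis. Draw $S$ from $\mu$, and let $S_{-j}$ be $S$ without its $j$th coordinate. With $H$ denoting entropy, we have $\ln Z=H(S)+\ln\alpha\;\mathbb E\,u(S)$. The chain rule gives $H(S)\ge\sum_jH(S_j\mid S_{-j})$. Also $u(S)\ge\sum_j(u(S)-u(S_{-j}))$, because the right side counts the instances satisfied by exactly one coordinate.

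Given $S_{-j}$, the law of $S_j$ is proportional to $\alpha^{u(S)-u(S_{-j})}$, with normalizing constant

$$Y_j=\sum_{i\in A}w_i\,\alpha^{-\sum_{x\in P}x_iS_{-j}(x)} .$$

Therefore

$$\ln Z\ge\sum_j\Bigl(H(S_j\mid S_{-j})+\ln\alpha\;\mathbb E[u(S)-u(S_{-j})]\Bigr)=\sum_j\mathbb E\ln Y_j .$$

Jensen's inequality for the weights $w_i/W$ gives

$$\ln Y_j\ge\ln W-\ln\alpha\sum_{x\in P}q(x)S_{-j}(x).$$

Since $\mathbb E\,S_{-j}(x)\le\theta(x)\le\gamma$, inequality (4.2) yields $\ln Z\ge(1-\gamma)r\ln W$. □

### 4.2. Forgetting examples

It is tempting to delete every stored instance with large $\theta(x)$. However, $\theta(x)$ is cheap to estimate only when $F$ is already known to be large. To avoid this circularity, we add a small multiple of $W^r$ to $Z$. The sum can then be estimated in every state.

We call the case $2\le r\le k/32$ the *sampled case*, and all other choices of $r$ the *exact case*. Put

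$$\eta=\frac1{100k^2\ln n},\qquad \delta=\begin{cases}\eta\,n^{-32r^2/k}&\text{in the sampled case,}\\0&\text{in the exact case,}\end{cases}$$

$$G=Z+\delta W^r,\qquad \Psi=\ln G-\rho|P|\ln\alpha .$$

Thus $\Psi\ge\Phi$, and initially $\Psi\le r\ln n+\eta$. If $A$ is empty, then $\Psi=-\infty$.

Let $s-x$ be the state $s$ with one copy of $x$ deleted from $P$. In the sampled case, call $s$ *admissible* if $A\ne\emptyset$, $|P|\le3k\ln n$, $\Psi(s)\le r\ln n+\eta$, and

$$\Psi(s-x)\ge\Psi(s)-4\eta\qquad\text{for all }x\in P. \tag{4.3}$$

In an admissible state the added term is negligible.

**Lemma 3.** *In the sampled case, let $s$ be admissible. Then $\alpha W\le n^5$. Moreover, $\delta W^r\le\eta Z$ holds in $s$, and it holds in $s^{x,1}$ for every instance $x$ with $\theta(x)\le2\rho$.*

**Proof.** Here $n\ge k\ge64$, $e\le\alpha\le2.78$ and $\ln\alpha\le1.03$. Put $\kappa=1-1/\alpha\ge0.63$ and $\sigma=\delta W^r/G$.

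Deleting $x\in P$ multiplies $Z$ by $1-\kappa\theta(x)$ and $W$ by $1-\kappa q(x)$. By (4.3), it multiplies $G$ by at least $\exp(-\rho\ln\alpha-4\eta)\ge1-2\kappa\rho$. Hence

$$(1-\sigma)\kappa\theta(x)+\sigma\bigl(1-(1-\kappa q(x))^r\bigr)\le2\kappa\rho\qquad\text{for all }x\in P. \tag{4.4}$$

If $\sigma\le1/2$, this gives $\theta(x)\le4\rho$ for all $x\in P$. If $\sigma>1/2$, it gives

$$e^{-\kappa rq(x)}\ge1-4\kappa\rho\ge e^{-8\kappa\rho},$$

so $rq(x)\le8\rho$ for all $x\in P$. In both cases Lemma 2 shows that $F\ge W^{-4\rho r}$. It follows that

$$\tfrac78\,r\ln W\le\ln Z\le\Psi+\rho|P|\ln\alpha\le4.1\,r\ln n .$$

Thus $W\le n^{4.7}$ and $\alpha W\le n^5$. Hence $F\ge n^{-20\rho r}\ge\delta/\eta$, which is the claim for $s$.

We now know that $\sigma\le\eta$. So (4.4) gives $\theta(x')\le2\rho/(1-\eta)$ for all $x'\in P$. Appending $x$ multiplies each $\mu(S)$ by at most $\alpha$. If $\theta(x)\le2\rho$, then every instance stored in $s^{x,1}$ has $\theta\le6\rho$ in that state. The new value of $W$ is at most $n^5$, so Lemma 2 gives $F\ge n^{-30\rho r}\ge\delta/\eta$ there. □

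### 4.3. The mistake-driven Tuple-Bayes algorithm

The algorithm, shown in Fig. 1, sees the potential only through an estimator $\hat\Psi$. In the exact case we take $\hat\Psi=\Psi$. In the sampled case we call the estimator *accurate* if $|\hat\Psi-\Psi|\le\eta$ whenever it is called on a state with $W\le n^5$ and $|P|\le3k\ln n+1$. It returns $-\infty$ when $A$ is empty.

> **Tuple-Bayes**
>
> **Input:** $1\le r<k\le n$ and an estimator $\hat\Psi$.
>
> **Initialization:** Let $s=([n],\text{empty list})$.
>
> **Prediction Rule:** Given $x$, compute for $y=0,1$ the *gain*
> $$a_y=\frac{\hat\Psi(s)-\hat\Psi(s^{x,y})-2\eta}{I-6\eta},\quad\text{clipped to the interval }[0,e].$$
> Predict 0 if $a_1\ge1$, and 1 otherwise.
>
> **Update Function:** Let $y$ be the label. If $a_y=0$, do nothing. Otherwise replace $s$ by $s^{x,y}$. Then, while some $x'\in P$ has $\hat\Psi(s-x')\le\hat\Psi(s)-2\eta$, replace $s$ by $s-x'$.
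>
> **Update Policy:** Update after mistakes only.

Fig. 1. The Tuple-Bayes algorithm.

The next lemma does not depend on the update policy. This will be needed in Section 5.

**Lemma 4.** *Let the estimator be accurate, and apply the update function to examples consistent with a non-empty set $d$ of any size. In the sampled case, assume that gains are computed only when at most $3k\ln n$ updates have been made.*

(a) *The gains of every instance satisfy $\frac1e a_1+(1-\frac1e)a_0\ge1$.*

(b) *If $|d|=k$, then the gains $a_y$ of the updates sum to at most $B+1$.*

**Proof.** Always $d\subseteq A$. As long as the estimates are within $\eta$, an update lowers $\Psi$ by at least $(I-6\eta)a_y$, since its deletions do not raise $\Psi$. When the deletions stop, (4.3) holds.

In the sampled case, every state evaluated from an admissible state has $W\le n^5$ and $|P|\le3k\ln n+1$, by Lemma 3. By induction, all estimates are within $\eta$, and gains are computed only in admissible states.

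(a) Put $\Delta_y=\Psi(s)-\Psi(s^{x,y})$ and $\theta=\theta(x)$. We claim that

$$\tfrac1e\max\{\Delta_1,0\}+\bigl(1-\tfrac1e\bigr)\Delta_0\ge I-2\eta. \tag{4.5}$$

In the exact case this follows from Lemma 1(b). In the sampled case, Lemma 3 gives $\Delta_0\ge-\ln(1-\theta+\eta)$. If $\theta>2\rho$, then $(1-\frac1e)\Delta_0\ge(1-\frac1e)(2\rho-\eta)\ge\rho\ge I$. If $\theta\le2\rho$, then $\Delta_0\ge g_0(\theta)-2\eta$, and Lemma 3 also gives $\Delta_1\ge g_1(\theta)-\eta$. Now (4.5) follows from Lemma 1(b).

If either gain equals $e$, then (a) is immediate. Otherwise $(I-6\eta)a_y\ge\max\{\Delta_y,0\}-4\eta$ for both $y$, and (a) follows from (4.5).

(b) By Lemma 1(a), $\Psi$ falls by at most $R+\eta$ in total. So the gains sum to at most $(R+\eta)/(I-6\eta)$. This is at most $B+1$, because

$$\eta(6B+7)\le24\,\eta k\ln n\le\frac1{ek}\le I.\qquad\square$$

**Theorem 1.** *Let $1\le r<k\le n$. With an accurate estimator, Tuple-Bayes makes at most $B(n,k,r)+1$ mistakes on every sequence consistent with a disjunction of size $k$. In particular, for $r\le k/2$,*

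$$M\le(ek-0.7r)\ln\frac nk+er. \tag{4.6}$$

*The estimator can be implemented in each of the following ways.*

(a) *With a random table drawn before learning starts, in time $n^{1+32r^2/k}\,\mathrm{poly}(k,\ln n)$ per trial. With probability at least $1-4^{-n}$ it is accurate on all sequences simultaneously.*

(b) *With fresh random numbers, in time $(n+n^{32r^2/k}\ln(2t/\zeta))\,\mathrm{poly}(k,\ln n)$ in trial $t$. Against any adversary it is accurate throughout with probability at least $1-\zeta$.*

(c) *Without randomness, in time per trial*

$$n^{1+O(\sqrt{r^3/k}\,\ln k)}\exp\Bigl(O\bigl(\sqrt{r\ln n\,\ln(k\ln n)}\,\ln k\bigr)\Bigr).$$

**Proof.** By Lemma 4(a), $a_1<1$ implies $a_0>1$. So every mistake has gain at least 1, and Lemma 4(b) bounds the number of mistakes so far by $B+1$. In the sampled case $B+1\le3k\ln n$, so the hypothesis of Lemma 4 is maintained by induction. Bound (4.6) is (3.1).

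A trial makes $\mathrm{poly}(k,\ln n)$ calls to the estimator. In the exact case we sum over all $n^r$ tuples. Since then $r=1$ or $r>k/32$, this is within each of the three time bounds.

In the sampled case $G=W^r(F+\delta)$, and $W$ is easy to compute. It is enough to find $\hat F$ with

$$|\hat F-F|\le\tfrac\eta2(F+\delta). \tag{4.7}$$

Let $\hat F$ be the average of $\alpha^{-V(S)}$ over $N$ independent draws from $\nu$. By (4.1), the terms lie in $[0,1]$, have mean $F$, and have variance at most $F$. By Bernstein's inequality, (4.7) fails with probability at most $2\exp(-N\eta^2\delta/12)$.

For (b), take $N=\lceil12\ln(4i^2/\zeta)/(\eta^2\delta)\rceil$ in the $i$th call.

For (a) we use a union bound as in Adleman's argument [1]. Put $p=\lfloor3k\ln n\rfloor+1$ and $N=\lceil12n(p+4)/(\eta^2\delta)\rceil$. The table holds $Nr$ independent uniform numbers in $[0,1]$. In any state, the inverse distribution function of $(w_i/W)_i$ turns them into $N$ draws from $\nu$. There are at most $2^{n+np+1}$ states with $|P|\le p$. So (4.7) holds in all of them, except with probability at most $2^{n+np+2}e^{-n(p+4)}\le4^{-n}$.

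Part (c) is proved in Appendix B. □

For $k\ge64$ and $r=\lfloor\sqrt k/8\rfloor$, version (b) stores only the $n$ Winnow weights and $O(k\ln n)$ instances. Its bound is below (1.1) by $\Omega(\sqrt k\ln(n/k))$ once $n/k$ exceeds an absolute constant. In version (a), the bound holds even against an adversary who knows the table.

## 5. The Adaptive-Bayes algorithm

Bayes-BEG does not need to know $k$, and we now obtain the same property. Doubling a guess of $k$ would cost a constant factor, which is far more than we have saved. Instead we run one copy of Tuple-Bayes for each size. The coefficients in Lemma 4(a) are the same for all copies, so the inequality survives averaging. The copies are weighted by the Prod rule with multiple learning rates of Gaillard, Stoltz and van Erven [8].

For $2\le j\le n$, copy $j$ is Tuple-Bayes with size parameter $j$ and tuple length $r_j$. We will choose the lengths so that

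$$r_j=1,\qquad\text{or else}\qquad j\ge2048\ \text{ and }\ r_j\le j/32. \tag{5.1}$$

Copy 1 has $r_1=1$ and keeps only a set $A$, initially $[n]$. With $A_y=\{i\in A:x_i=y\}$, its gains are

$$a_y=\min\{e,\ \ln(|A|/|A_y|)/h(1/e)\},$$

read as $e$ when $A_y$ is empty. Its update replaces $A$ by $A_y$. It satisfies Lemma 4(a) by Gibbs' inequality. It satisfies Lemma 4(b) and (3.1) with $B(n,1,1)=\ln n/h(1/e)<1.53\ln n$.

For all $j$, put

$$b_j=B(n,j,r_j)+1,\qquad \ell_j=\ln(j(j+1)),\qquad \lambda_j=\min\Bigl\{\tfrac14,\sqrt{\ell_j/(2b_j)}\Bigr\},$$

$$m_j=\lceil\sqrt j\,\rceil-1,\qquad T_j=b_j+4\sqrt{b_j\ell_j}+6\ell_j .$$

Copy $j$ is *active* while the number of mistakes made so far lies in $[m_j,m_j+T_j]$. The combined algorithm is shown in Fig. 2.

> **Adaptive-Bayes**
>
> **Input:** $n$ and tuple lengths $r_j$ satisfying (5.1).
>
> **Initialization:** Give copy $j$ the weight $v_j=1/(j(j+1))$.
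>
> **Prediction Rule:** Given $x$, obtain the gains $a_{j,0},a_{j,1}$ of the active copies. Find $y\in\{0,1\}$ with $\sum_{j\text{ active}}v_j\lambda_j(1-a_{j,y})\le0$, and predict $1-y$.
>
> **Update Function:** For each active $j$, multiply $v_j$ by $1+\lambda_j(1-a_{j,y})$, and apply the update function of copy $j$ to $(x,y)$.
>
> **Update Policy:** Update after mistakes only.

Fig. 2. The Adaptive-Bayes algorithm.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following hold for $0<\varepsilon\le1/16$. In both parts the algorithm is given only $n$ and $\varepsilon$.*

(a) *Adaptive-Bayes can be run with random tables so that the following holds with probability at least $1-2^{-n}$ over the tables. For all $1\le k\le n$ and all sequences consistent with a disjunction of size $k$,*

$$M\le\Bigl(ek-\tfrac1{17}\sqrt{\varepsilon k}\Bigr)\ln\frac nk+C\sqrt{k\ln(en/k)\ln2k}, \tag{5.2}$$

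*and each trial takes time $n^{1+\varepsilon}\,\mathrm{poly}(k,\ln n)$.*

(b) *It can be run without randomness so that, for each fixed $k$ and $n\to\infty$, on all such sequences*

$$M\le\Bigl(ek-c\bigl(\varepsilon^2k/\ln^2 2k\bigr)^{1/3}+o(1)\Bigr)\ln n,$$

*and each trial takes time $O(n^{1+\varepsilon})$.*

**Proof.** Suppose that all estimators are accurate. We first check that Lemma 4 applies to every active copy. If $r_j\ge2$, then $n\ge j\ge2048$. Hence $b_j\le2.72\,j\ln n$ and $\ell_j\le2.01\ln n$, and so

$$T_j\le(2.72\,j+9.4\sqrt j+13)\ln n\le3j\ln n.$$

An active copy has made at most $T_j$ updates, as required.

By Lemma 4(a), the two sums in the prediction rule have a non-positive average, with coefficient $1/e$ for $y=1$ and $1-1/e$ for $y=0$. So a suitable $y$ exists, and it is the true label whenever a mistake is made. The weights stay positive and their sum never increases. In particular $v_k\le1$ at all times.

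Suppose that copy $k$ has received $T$ updates, with total gain $\Sigma$. By Lemma 4(b), $\Sigma\le b_k$. For $a\in[0,e]$ we have $\lambda_k(1-a)\ge-1/2$ and $(1-a)^2\le1+a$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain

$$0\ge\ln v_k\ge-\ell_k+\lambda_k(T-\Sigma)-\lambda_k^2(T+\Sigma).$$

Solving for $T$ gives

$$T\le b_k+\frac{2\lambda_kb_k+\ell_k/\lambda_k}{1-\lambda_k}\le T_k .$$

So copy $k$ never ceases to be active once it has started, and $M\le m_k+T_k$. By (3.1), $b_k\le ek\ln(en/k)$. Provided that $r_k\le\sqrt k$, it follows that

$$M\le(ek-0.7r_k)\ln\frac nk+O\Bigl(\sqrt{k\ln(en/k)\ln2k}\Bigr). \tag{5.3}$$

Only copies with $j\le(M+1)^2=O(k^2\ln^2n)$ are ever started.

For (a), take $r_j=\max\{1,\lfloor\sqrt{\varepsilon j/32}\rfloor\}$, which satisfies (5.1). Then $0.7r_k\ge0.7\sqrt{\varepsilon k/128}\ge\sqrt{\varepsilon k}/17$, so (5.3) gives (5.2). Give each copy the estimator of Theorem 1(a). All of them are accurate except with probability at most $n4^{-n}\le2^{-n}$. Copy $j$ takes time $n^{1+\varepsilon}\,\mathrm{poly}(j,\ln n)$, since either $r_j=1$ or $32r_j^2/j\le\varepsilon$.

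For (b), take $r_j=\max\{1,\lfloor c'(\varepsilon^2j/\ln^22j)^{1/3}\rfloor\}$ and use Theorem 1(c). For a small absolute constant $c'$, condition (5.1) holds, and the first factor in the time bound is at most $n^{1+\varepsilon/2}$ whenever $r_j\ge2$. For fixed $k$, the started copies have $j=O(\ln^2n)$ and $r_j=O(\ln^{2/3}n)$. The second factor is therefore at most $\exp((\ln n)^{5/6+o(1)})=n^{o(1)}$. The mistake bound follows from (5.3). □

The last term of (5.2) is at most half the saving when $2k\le n^{c''\varepsilon}$, for a small absolute constant $c''$. In that range Adaptive-Bayes beats (1.1) by $\Omega(\sqrt{\varepsilon k}\ln n)$ without knowing $k$. For $k=n^\gamma$ with fixed $0<\gamma<1$, bound (5.2) is $(1-\gamma+o(1))\,ek\ln n$. This is smaller by a constant factor than the bounds of [9] for unknown $k$.

## 6. The Halving algorithm

We turn to the other end of the trade-off. Every deterministic algorithm can be forced to make $k\lfloor\log_2(n/k)\rfloor$ mistakes [11], so the Halving bound is optimal up to $O(k)$. It does not require one weight per disjunction. Early in the run there are few examples to satisfy, and late in the run there are few disjunctions left.

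**Theorem 3.** *Let $K=\binom nk$. There is a deterministic algorithm which, given $k$, makes at most $\log_2K$ mistakes on every sequence consistent with a disjunction of size $k$. Its storage and its time per trial are $O(nk\sqrt K)$.*

**Proof.** Call a $k$-set *alive* if it is consistent with all examples on which a mistake was made. We predict with the majority of the alive sets, so each mistake at least halves their number. It remains to compute the majority.

Put $m_0=\lceil\frac12\log_2K\rceil$. Until $m_0$ mistakes have been made, record the mistaken examples in a state $(A,P)$, without deletions. We use the standard dynamic program for set cover. For a sublist $U$ of $P$, let $N(i,j,U)$ count the $j$-subsets of $A\cap[i]$ that label every instance of $U$ positive. Then

$$N(i,j,U)=N(i-1,j,U)+\mathbf 1[i\in A,\ j\ge1]\;N\bigl(i-1,j-1,\{x\in U:x_i=0\}\bigr).$$

Here $N(0,j,U)$ is 1 if $j=0$ and $U$ is empty, and 0 otherwise. The table has $O(nk2^{m_0})=O(nk\sqrt K)$ entries. The number of alive sets is $N(n,k,P)$. Those that predict 0 on $x$ are counted in the same way, after removing the attributes with $x_i=1$ from $A$.

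After $m_0$ mistakes at most $\sqrt K$ sets are alive. List them by following the recurrence from $N(n,k,P)$ through its non-zero terms, at a cost of $O(n)$ per set. From then on, vote over this list. □

## 7. Conclusions

A posterior over disjunctions need not factor exactly to be handled with one weight per attribute. It is enough that it stays within a polynomial factor of a product distribution, and forgetting examples enforces this without raising the potential. The resulting near-linear-time algorithm has coefficient $ek-\Omega(\sqrt k)$, which no margin argument can reach.

We have not shown that $\sqrt k$ is the largest saving possible in polynomial time. We also do not know whether it can be obtained without a random table, or whether the exponent $1/2$ in Theorem 3 can be lowered. All our bounds are for the noise-free case.

## Appendix A. Proof of Proposition 1

Put $m=\lfloor(ek-8)\ln n\rfloor$ and $\tau=1/(ek)$. Draw an $m\times n$ Boolean matrix whose entries are independently 1 with probability $\tau$. We show that, with positive probability, every labeling of its rows satisfies (2.1). The adversary can then present the rows and contradict each prediction. Constants in this proof may depend on $k$.

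Fix a labeling with $p$ positive rows, and put $b=\min\{p,\lceil p/k\rceil+1\}$. Call a column *good* if it has no 1 in a negative row and exactly $b$ ones in the positive rows. Since $|b-p/k|\le2$, Stirling's formula shows that a column is good with probability

$$\binom pb\tau^b(1-\tau)^{m-b}\ge m^{-O(1)}\exp\bigl(-pD_1-(m-p)D_0\bigr),$$

where

$$D_0=-\ln(1-\tau),\qquad D_1=\frac1k+\Bigl(1-\frac1k\Bigr)\ln\frac{1-1/k}{1-\tau}\le\frac1k-\Bigl(1-\frac1k\Bigr)\Bigl(\frac1k-\tau\Bigr).$$

Both $D_0$ and $D_1$ are at most $\tau+k^{-2}$. Moreover,

$$m(\tau+k^{-2})\le\Bigl(1-\frac8{ek}\Bigr)\Bigl(1+\frac ek\Bigr)\ln n\le\Bigl(1-\frac{0.2}k\Bigr)\ln n.$$

By the Chernoff bound there are at least $n^{0.1/k}$ good columns, except with probability $\exp(-n^{\Omega(1)})$.

Let $u$ be uniform on the good columns. Then $u\cdot x=0$ on the negative rows. Given which columns are good, they are independent, and each has a 1 in a fixed positive row with probability $b/p$. This probability is either 1 or at least $1/k+1/m$. By Hoeffding's inequality, $u\cdot x\ge1/k$ on all positive rows, except with probability $\exp(-n^{\Omega(1)})$. A union bound over the $2^m=n^{O(1)}$ labelings finishes the proof. □

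## Appendix B. Details of the Proof of Theorem 1

We prove part (c) in the sampled case, by approximate inclusion–exclusion in the manner of Linial and Nisan [10]. We use the following result of Sachdeva and Vishnoi [14, Theorem 3.3]. For $b>0$ and $0<\xi\le1$ there is a polynomial of degree

$$O\Bigl(\sqrt{\max\{b,\ln(1/\xi)\}\,\ln(1/\xi)}\Bigr)$$

that is within $\xi$ of $e^{-z}$ for all $z\in[0,b]$. Their polynomial is an explicit combination of Chebyshev polynomials.

Consider a state with $W\le n^5$ and $|P|\le3k\ln n+1$. For $S\in A^r$ put $L(S)=\sum_jc_{S_j}$. Then

$$0\le V(S)\ln\alpha\le L(S)\ln\alpha\le r\ln W\le5r\ln n.$$

Apply the quoted result with $b=5r\ln n$ and $\xi=\eta\delta/2$. Here

$$\ln(1/\xi)=32(r^2/k)\ln n+O(\ln(k\ln n))=O(b).$$

After rescaling the variable, we obtain a polynomial $Q$ with $|Q(V(S))-\alpha^{-V(S)}|\le\xi$ for all $S$. Its degree is

$$D=O\Bigl(\sqrt{r^3/k}\,\ln n+\sqrt{r\ln n\,\ln(k\ln n)}\Bigr).$$

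Therefore

$$\hat F=\mathbb E_\nu\,Q(V(S))=W^{-r}\sum_{S\in A^r}\alpha^{L(S)}Q(V(S))$$

satisfies (4.7). It remains to compute $\hat F$.

Let $X(S)=|P|-u(S)$ be the number of stored instances that $S$ does not satisfy. Then $V=L-|P|+X$. For each integer $0\le l\le r|P|$, expand

$$Q(l-|P|+X)=\sum_{j\le D}\gamma_{l,j}\binom Xj .$$

The number $\binom{X(S)}j$ counts the sublists $U$ of $P$ of length $j$ on which $S$ vanishes. Let $A_U$ be the set of $i\in A$ with $x_i=0$ for all $x\in U$. Then

$$W^r\hat F=\sum_{|U|\le D}\ \sum_{l}\alpha^l\,\gamma_{l,|U|}\;[z^l]\Bigl(\sum_{i\in A_U}z^{c_i}\Bigr)^r,$$

where $[z^l]$ extracts the coefficient of $z^l$.

Each $U$ takes time $n\,\mathrm{poly}(k,\ln n)$. The number of sublists of length at most $D$ is at most

$$k^{2D}(1+k^{-2})^{|P|}\le k^{2D}n^{4/k}.$$

Substituting the value of $D$ gives the stated time bound. □
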